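# Point identification in the fixed effects logit under unrestricted attrition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franguridi and Liu (2025) use optimal transport (OT) to bound the slope of a two-period fixed effects logit when attrition is unrestricted and a refreshment sample is available. Their bounds use one implication of the model, the conditional score equation. We ask what the logit model itself identifies, and find that it can be a single point. If retention probabilities stay away from zero and one, whether a coefficient is point identified depends on neither the rate nor the mechanism of attrition. With transitory covariates, the slope is point identified exactly when every nonzero linear combination of the covariates is unbounded. With two or more covariates that are jointly Gaussian with the fixed effect, the panel alone generically identifies a line segment, and the refreshment sample reduces it to a point. In contrast, OT bounds built from any finite list of instruments contain a ball. We also construct a confidence region that is valid in finite samples and consistent for the sharp set. It shrinks at the optimal rate in point-identified Gaussian and heavy-tailed designs.

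## 1 Introduction

Panel surveys lose respondents, often for reasons related to the outcomes under study. A refreshment sample restores the second-period distribution, but it does not reveal how the two periods are linked for those who left. One can recover the link by restricting attrition, as in Hirano et al. (2001). One can also leave attrition unrestricted and report bounds.

Franguridi and Liu (2025), henceforth FL, take the second route. Their leading example is

$$Y_t=\mathbf 1\{X_t'\theta+\alpha>\varepsilon_t\},\qquad t=1,2,\tag{1}$$

where $X_t\in\mathbb R^k$ and the errors are i.i.d. logistic and independent of $(X_1,X_2,\alpha)$. They keep a slope if some coupling of the attriters' two marginals makes the conditional score average to zero. The resulting set is sharp for that moment condition. The coupling, however, need not produce a population that obeys (1). This paper asks how much ambiguity remains when it must.

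A toy example shows why this matters. Let $X_1,X_2$ be independent standard normal scalars, let $\alpha=0$ and $\theta_0=1$, and let each unit be retained at random with probability $p$. Under a candidate slope $1+h$, the outcome path $(0,1)$ is $e^{(1+h)(X_2-X_1)}$ times as frequent as the path $(1,0)$. The retained units with path $(1,0)$ therefore force the existence of units with path $(0,1)$. Among units with $X_1=x$ and $Y_1=0$, these must make up a share of at least

$$p\,\mathbb E\big[\Lambda(X_2)\,e^{h(X_2-x)}\big],$$

where $\Lambda$ is the logistic distribution function. If $h\neq0$, this exceeds one for $x$ far enough in a tail. No attrition mechanism can rescue the candidate, however small $p$ is.

We turn this observation into four results.

First, we characterize the sharp identified set and place it between two level sets of a convex function that does not depend on attrition.

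Second, we determine exactly where this function is finite for transitory and for Gaussian covariates. This gives necessary and sufficient conditions for point identification, and shows what the refreshment sample adds.

Third, we show that OT bounds from finitely many instruments always have nonempty interior. When there are two or more covariates with a joint density, bounded or not, the score-based bounds are never sharp for the logit model.

Finally, we construct a confidence region and prove lower bounds that apply to every valid region. The length of the slope vector cannot be learned faster than $1/\log n$. With heavy-tailed covariates, its direction can be learned at a polynomial rate.

**Related literature.** First, we build on OT methods for incomplete data. Fan et al. (2025) and FL treat finitely many moment conditions, and Tabri (2026) bounds a joint distribution given its marginals and selectively observed records. Botosaru, Loh and Muris (2026) give a general method for computing identified sets in models that are linear in a latent measure. Our results concern the size and dimension of the set in one such model.

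Second, it is known that tails can defeat arbitrary missingness. Ma et al. (2024) estimate a Gaussian mean consistently, at a logarithmic rate, from data missing not at random. Diakonikolas et al. (2026) use extreme covariates in linear regression with contaminated responses, and find that heavier tails give faster rates. Closest to our analysis is Okubo (2026), who studies a shift in reported outcomes under unrestricted attrition with refreshment. He characterizes the identified set by a domination condition, fills the leftover marginals with a product measure, and obtains point identification under thin tails. We use both devices, and our function $\Psi$ is analogous to his shift-ratio function. In his model the second-period marginals carry all the information. Here the model restricts the joint law of the two periods, the fixed effects have an unknown distribution, and the completed population must again be a logit.

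Finally, our arguments are a form of identification at infinity. In selection models, such arguments assume that selection vanishes in the limit (Chamberlain, 1986) or ceases to depend on the covariates there (D'Haultfœuille and Maurel, 2013). We assume neither. Unbounded covariates also play a central role in binary panels without attrition (Manski, 1987; Chamberlain, 2010).

Section 2 studies identification and Section 3 estimation and inference. Section 4 gives examples, and Section 5 concludes. Appendix A contains the proofs.

## 2 Setup and identification

### 2.1 Model and sharp identified set

Write $Z_t=(Y_t,X_t)$, $X=(X_1,X_2)$, $\Delta=X_2-X_1$ and $\xi=(Y_2-Y_1)\Delta$. Let $\Lambda_1=\Lambda$ and $\Lambda_0=1-\Lambda$. Throughout, $s$ denotes the period other than $t$. A measure $Q$ on the values of $(Z_1,Z_2)$ has marginals $Q_1$, $Q_2$ and $Q_X$.

Let $\mathcal L_\theta$ be the set of measures of the form

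$$Q(Y=y,\,X\in B)=\int_{B\times\mathbb R}\Lambda_{y_1}(x_1'\theta+a)\,\Lambda_{y_2}(x_2'\theta+a)\,G(dx,da)$$

for a finite measure $G$. In terms of the densities $q_{y_1y_2}(x)$ of the four outcome paths, membership means that, $Q_X$-a.e., all four are positive and

$$q_{01}=e^{\theta'\Delta}q_{10},\qquad q_{01}q_{10}\le q_{00}q_{11}.\tag{2}$$

This description is standard (Cressie and Holland, 1983; Davezies, D'Haultfœuille and Laage, 2021). Lemma 1 recalls the proof.

Let $W$ indicate retention. A *structure* with slope $\theta$ consists of a probability measure $Q\in\mathcal L_\theta$ and a measure $\tilde R\le Q$, the law of $(Z_1,Z_2)$ on $\{W=1\}$. Every attrition mechanism yields such a pair, and every pair arises from the retention probability $d\tilde R/dQ$.

The true structure is $(Q^0,R)$. It has slope $\theta_0$, indices $U_t=X_t'\theta_0+\alpha$ and marginals $F_t=Q^0_t$. The panel reveals $R$ and $F_1$, and the refreshment sample reveals $F_2$. Call $Q\in\mathcal L_\theta$ a *cover* if $Q\ge R$. The sharp identified sets without and with refreshment are

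$$\begin{aligned}\Theta_{\rm pan}&=\{\theta:\text{ some cover in }\mathcal L_\theta\text{ has }Q_1=F_1\},\\ \Theta_{\rm ref}&=\{\theta:\text{ some cover in }\mathcal L_\theta\text{ has }Q_1=F_1,\ Q_2=F_2\}.\end{aligned}$$

**Assumption 1.**

(i) The law $P_X$ of $X$ and the product $P_1\otimes P_2$ of its marginals have the same null sets.

(ii) $h'\Delta=0$ a.s. only if $h=0$, and $\theta_0'\Delta$ takes each sign with positive probability.

(iii) $0<\underline p\le\mathbb P(W=1\mid Z_1,Z_2)\le\bar p<1$ for some constants $\underline p,\bar p$.

All our assumptions describe the true structure only. They are never imposed on competing structures, and the researcher need not know their constants. Assumption 1 allows discrete covariates and time dummies, and it holds in the simulation design of FL.

Let $N(Q)=\int(y_2-y_1)\,dQ$ be the net flow into the outcome $1$, and let $\tau=\mathbb E[Y_2-Y_1]$.

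**Theorem 1** (characterization of identified sets). *Suppose Assumption 1 holds.*

*(i) $\theta\in\Theta_{\rm pan}$ if and only if some cover in $\mathcal L_\theta$ has $Q_1\le F_1$. The set $\Theta_{\rm pan}$ is convex.*

*(ii) $\theta\in\Theta_{\rm ref}$ if and only if some cover in $\mathcal L_\theta$ has $Q_1\le F_1$, $Q_2\le F_2$ and $N(Q)=\tau$. The set $\Theta_{\rm ref}$ is closed.*

*Proof.* See Appendix A.2.

To separate the design from attrition, we ask how much the marginals must be inflated before a logit with another slope can contain the whole true population. Define

$$\Psi_{\rm ref}(h)=\inf\{\log M:\ \text{some }Q\in\mathcal L_{\theta_0+h}\text{ has }Q\ge Q^0\text{ and }Q_t\le MF_t,\ t=1,2\},$$

with $\inf\emptyset=\infty$. Define $\Psi_{\rm pan}$ in the same way using $t=1$ only. Also put

$$\tau_\pm=\mathbb E[(Y_2-Y_1)\mathbf 1\{\pm\theta_0'\Delta>0\}],\qquad \eta=\tfrac15(1-\bar p)\min\{\tau_+,-\tau_-\}.$$

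By (2) and Assumption 1, $\tau=\tau_++\tau_-$ and $0<\eta\le1/10$.

**Theorem 2** (the role of attrition). *Suppose Assumption 1 holds, and let $\bullet$ stand for* pan *or* ref. *Then $\Psi_\bullet$ is convex, $\Psi_\bullet(0)=0$, the set $\Theta_\bullet$ is bounded, and*

$$\{h:\Psi_\bullet(h)<\log(1+\eta)\}\ \subseteq\ \Theta_\bullet-\theta_0\ \subseteq\ \{h:\Psi_\bullet(h)\le\log(1/\underline p)\}.$$

*In particular, $\ell'\theta$ is point identified if and only if $\ell'h=0$ whenever $\Psi_\bullet(h)<\infty$.*

*Proof.* See Appendix A.3.

The last condition involves only $Q^0$. Under Assumption 1, a coefficient that is point identified with 1% attrition is therefore also point identified with 99% attrition.

### 2.2 Transitory covariates

**Assumption 2.** For some $K<\infty$ and $t=1,2$, almost surely $\mathbb E[e^{|\alpha|}\mid X_t]\le K$ and $\mathbb P(\|X_s\|\le K\mid X_t)\ge1/K$.

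The second condition says that a unit with extreme covariates in one period has some chance of ordinary covariates in the other. It is automatic when the covariates are bounded or independent over time. Let $\|h\|_X=\max_t\operatorname{ess\,sup}|h'X_t|$, which may be infinite.

**Theorem 3** (transitory covariates). *Under Assumptions 1 and 2, there is $c>0$ such that*

$$c\,\|h\|_X\le\Psi_{\rm ref}(h)\le3\,\|h\|_X\qquad\text{for all }h.$$

*Hence $\ell'\theta$ is point identified if and only if $\ell'h=0$ for every $h$ such that $h'X_1$ and $h'X_2$ are bounded. If $X_1$ and $X_2$ have the same support, the same holds without refreshment.*

*Proof.* See Appendix A.4.

Thus $\Theta_{\rm ref}-\theta_0$ lies between two multiples of $\{h:\|h\|_X\le1\}$. With bounded covariates, its width is governed by their range.

### 2.3 Gaussian covariates

The next design allows persistent covariates and fixed effects that depend linearly on them.

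**Assumption 3.** $(X_1,X_2,\alpha)$ is jointly normal and $\operatorname{Var}(X)$ is nonsingular.

Define $\Gamma_t=\operatorname{Cov}(X_t,X_t-X_s)$, $b_t=\operatorname{Cov}(X_t,U_s)$ and

$$S_t=\{h:\ \Gamma_th=\lambda b_t\text{ for some }\lambda\in[0,1]\}.$$

**Theorem 4** (Gaussian covariates). *Under Assumptions 1 and 3, $\Psi_{\rm pan}$ is finite exactly on $S_1$, and $\Psi_{\rm ref}$ is finite exactly on $S_1\cap S_2$. The latter is a polytope of dimension at most two, and for some $c>0$,*

$$c\,(S_1\cap S_2)\ \subseteq\ \Theta_{\rm ref}-\theta_0\ \subseteq\ S_1\cap S_2.$$

*Proof.* See Appendix A.5.

Suppose the $\Gamma_t$ are invertible and the vectors $v_t=\Gamma_t^{-1}b_t$ are nonzero. Then the panel identifies a nondegenerate segment that starts at $\theta_0$ and points along $v_1$. The refreshment sample reduces it to $\{\theta_0\}$ unless $v_2$ is a positive multiple of $v_1$.

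### 2.4 Comparison with optimal transport bounds

For a vector of instruments $A(x)$, let $\phi_A=A(X)(Y_2-Y_1)\Lambda(-\theta'\xi)$. The choice $A=\Delta$ gives the conditional score used by FL. Their construction is

$$\mathcal M(\theta)=\Big\{\int\phi_A\,d(R+\pi):\ \pi\in\Pi(F_1-R_1,F_2-R_2)\Big\},\qquad\Theta_{\rm OT}(A)=\{\theta:0\in\mathcal M(\theta)\},$$

where $\Pi$ denotes the set of couplings. We take the components of $A(X)$ to be linearly independent random variables, with $\|A(x)\|\le a_1(x_1)+a_2(x_2)$ for integrable $a_t$.

**Theorem 5** (finitely many moments). *Suppose Assumption 1 holds.*

*(i) For every such $A$, the set $\Theta_{\rm OT}(A)$ contains $\Theta_{\rm ref}$ and a ball around $\theta_0$.*

*(ii) If $X_1$ and $X_2$ have Lebesgue densities and finite means, then all but at most two points of $\Theta_{\rm ref}$ are interior to $\Theta_{\rm OT}(\Delta)$. If also $k\ge2$, then $\Theta_{\rm ref}\ne\Theta_{\rm OT}(\Delta)$.*

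*Proof.* See Appendix A.6.

So the OT set has dimension $k$ even when the sharp set is a point. That case requires unbounded covariates, which FL's formal assumptions exclude. Part (ii) also applies to compact supports.

**Remark 1** (beyond logistic errors). Suppose Assumptions 1 and 2 hold and $X_1$ has full support. The direction of $\theta_0$ remains identified if competing structures only need errors that are stationary given $(X,\alpha)$, as in Manski (1987). Such a structure has $q_{01}\ge q_{10}$ where $\theta'\Delta\ge0$, so

$$\mathbb P(W=1,\,Y_1=1,\,Y_2=0,\,\theta'\Delta\ge0\mid X_1)\le\mathbb P(Y_1=0\mid X_1).$$

If $\theta\neq0$ is not a positive multiple of $\theta_0$, we can let $X_1'\theta_0\to\infty$ and $X_1'\theta\to-\infty$. By (9) below, the left side stays away from zero while the right side vanishes.

## 3 Estimation and inference

Suppose we observe $n\ge2$ i.i.d. panel units and an independent i.i.d. refreshment sample of size $n$. Let $\hat R,\hat F_1,\hat F_2$ be the empirical counterparts of $R,F_1,F_2$. The parameter space $\Theta$ is compact, with $\theta_0$ in its interior.

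### 3.1 Estimation

A *test set* fixes the outcomes and restricts the covariates to an intersection of at most $2k+1$ open or closed half-spaces. For two measures, let $\mathsf d(\mu,\tilde\mu)=\sup_T|\mu(T)^{1/2}-\tilde\mu(T)^{1/2}|$, where $T$ ranges over test sets. In the spirit of the minimum distance method of Ma et al. (2024), let $\widehat\Theta$ collect the slopes $\theta\in\Theta$ of all structures $(\tilde Q,\tilde R)$ with

$$\max\{\mathsf d(\tilde R,\hat R),\ \mathsf d(\tilde Q_1,\hat F_1),\ \mathsf d(\tilde Q_2,\hat F_2)\}\le\rho_n,$$

where $\rho_n^2=\frac4n\big[(2k+1)^2\log(2n+1)+\log(96n)\big]$.

**Theorem 6** (coverage and consistency). *Under any true structure, $\widehat\Theta\supseteq\Theta\cap\Theta_{\rm ref}$ with probability at least $1-1/n$. Under Assumption 1, the Hausdorff distance between these two sets converges to zero in probability.*

*Proof.* See Appendix A.7.

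### 3.2 Inference

Call a confidence region $\mathcal C_n$ *honest* at level $1-\beta$ if it covers $\theta$ with at least that probability under every structure with slope $\theta\in\Theta$. The values it can reject are governed by

$$H_r(\theta)=\sum_{t=1}^2\mathbb E\Big[\big|\Lambda(X_t'\theta)-\Lambda(X_t'\theta_0)\big|\,\mathbf 1\{|X_t'(\theta-\theta_0)|>r\}\Big].$$

This counts disagreement in choice probabilities only where the odds differ by a factor above $e^r$.

**Theorem 7** (which values can be rejected). *Under Assumptions 1 and 2, there are positive constants $r_0,r_1,C$ such that:*

*(i) with probability at least $1-1/n$, every $\theta\in\widehat\Theta$ satisfies $H_{r_1}(\theta)\le C\log n/n$;*

*(ii) every honest region satisfies $\mathbb P(\theta\in\mathcal C_n)\ge1-\beta-CnH_{r_0}(\theta)$ for every $\theta\in\Theta$.*

*Proof.* See Appendix A.8.

Call a sequence $\theta_n$ *unrejectable* if every honest region contains it with probability at least $1-\beta-o(1)$ under the true structure.

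**Theorem 8** (rates). *Suppose Assumption 1 holds. The following hold for suitable $c,C>0$, where statements about $\widehat\Theta$ have probability tending to one.*

*(i) The sequence $(1+c/\log n)\theta_0$ is unrejectable.*

*(ii) Suppose Assumption 3 holds and $S_1\cap S_2=\{0\}$. Then every $\theta\in\widehat\Theta$ has $\|\theta-\theta_0\|\le C/\sqrt{\log n}$. Every sequence with $\|\theta_n-\theta_0\|\le c/\sqrt{\log n}$ is unrejectable.*

*(iii) Suppose Assumption 2 holds, $k\ge2$, and each $X_t$ has a density between two positive multiples of $(1+\|x\|)^{-k-\nu}$, where $\nu>0$. Then every $\theta\in\widehat\Theta$ has*

$$\|\theta-\theta_0\|\le\frac C{\log n},\qquad\angle(\theta,\theta_0)\le C\Big(\frac{\log n}n\Big)^{1/(1+\nu)}.$$

*Every sequence $\theta_0+h_n$ with $h_n'\theta_0=0$ and $\|h_n\|=o(n^{-1/(1+\nu)})$ is unrejectable.*

*Proof.* See Appendix A.9.

The same region thus has a radius of optimal order in both designs, and its angular rate in (iii) is optimal up to a logarithm. With multivariate Cauchy covariates, the direction of the slope is estimated at nearly the $\sqrt n$ rate.

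## 4 Illustrative examples

Assumption 1 is maintained throughout this section.

### 4.1 One unbounded regressor

Suppose Assumption 2 holds, one covariate is unbounded (a transitory income shock, say), and the others are bounded. By Theorem 3, the coefficient on the unbounded covariate is point identified and none of the others is. In the simulation design of FL, both covariates are bounded and $\|h\|_X=0.75(|h_1|+|h_2|)$, so the sharp set there has nonempty interior.

### 4.2 Persistent covariates

Let $X_t$ be a stationary Gaussian autoregression with scalar coefficient $\varrho\in(-1,1)$ and nonsingular variance $\Sigma$. Let $\alpha$ be normal and independent of $X$. Then $\Gamma_t=(1-\varrho)\Sigma$ and $b_t=\varrho\Sigma\theta_0$, so both identified sets lie on the segment from $\theta_0$ to $\theta_0/(1-\varrho)$. Signs and ratios of coefficients are point identified. The scale is point identified exactly when $\varrho=0$.

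If $X_t$ is instead a Gaussian random walk, then $\Gamma_1=0$ and $\Gamma_2$ is invertible. The panel identifies a $k$-dimensional set, and refreshment makes it one-dimensional.

### 4.3 Correlated fixed effects

Let $X_1,X_2$ be independent standard normal vectors, and let $\alpha$ equal $\gamma_1'X_1+\gamma_2'X_2$ plus independent normal noise. Then $v_t=\gamma_t$. If $\gamma_1$ and $\gamma_2$ are linearly independent, the slope is point identified with a refreshment sample and not without it.

For $k\ge2$ this is the generic Gaussian case. Invertibility of the $\Gamma_t$ and linear independence of the $v_t$ fail only on the zero set of a polynomial in the covariances of $(X,\alpha)$. The example shows that this polynomial is not identically zero.

## 5 Conclusion

Requiring attriters to obey the logit model can turn full-dimensional bounds into a segment or a point, with no restriction on why they left. The extra information comes from extreme covariates. It therefore relies on the model holding in the tails and on some extreme units being retained, and it accumulates slowly for the scale of the slope. The region $\widehat\Theta$ shows what is statistically attainable, but its constants are conservative and we do not provide an efficient algorithm for it. Practical implementations, longer panels and average marginal effects remain to be studied.

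## Appendix A. Proofs of theoretical results

We write $h=\theta-\theta_0$. Constants $c,C>0$ may change from line to line. They may depend on the true structure and on a bound for $\|h\|$, but not on $n$ or $x$. For a signed measure, $\|\cdot\|$ is the mass of its absolute value. *Switchers* are units with $Y_1\ne Y_2$. We often use

$$e^{-|v|}\Lambda_y(u)\le\Lambda_y(u+v)\le e^{|v|}\Lambda_y(u),\tag{3}$$

which also holds for the logistic density.

### A.1 Auxiliary results

**Lemma 1.** *A finite measure $Q$ lies in $\mathcal L_\theta$ if and only if its four densities are positive and satisfy (2), $Q_X$-a.e. Consequently:*

*(a) $Q$ stays in $\mathcal L_\theta$ if we multiply it by a bounded nonnegative function of $x$, or add a finite measure on $\{y_1=y_2\}$ whose $x$-marginal is absolutely continuous with respect to $Q_X$.*

*(b) If $Q\in\mathcal L_\theta$, $\tilde Q\in\mathcal L_{\tilde\theta}$ and $0<\lambda<1$, the measure with densities $q^\lambda\tilde q^{1-\lambda}$ lies in $\mathcal L_{\lambda\theta+(1-\lambda)\tilde\theta}$. It dominates $Q\wedge\tilde Q$ and gives each event $E$ mass at most $Q(E)^\lambda\tilde Q(E)^{1-\lambda}$.*

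*Proof.* Absorb the logistic denominators into the mixing measure. Membership then means that $q_y=e^{(y_1x_1+y_2x_2)'\theta}m_{y_1+y_2}$, where $m_j=\int e^{ja}\tilde G_x(da)$ for a nonzero measure $\tilde G_x$. Positivity and (2) follow, using the Cauchy–Schwarz inequality.

Conversely, positivity and (2) give numbers $m_j>0$ with $m_1^2\le m_0m_2$. They are reproduced by $m_0$ times the normal law with variance $\sigma^2=\log(m_0m_2/m_1^2)$ and mean $\log(m_1/m_0)-\sigma^2/2$. Parts (a) and (b) follow from (2) and Hölder's inequality. ∎

The next lemma shows that attrition can absorb a small inflation of the marginals.

**Lemma 2.** *Suppose Assumption 1 holds and $0\le\delta\le\eta$. Let $Q\in\mathcal L_\theta$ satisfy $P_X\ll Q_X$ and*

$$\|(Q^0-Q)_+\|\le\delta,\qquad\|(Q_t-(1+\eta)F_t)_+\|\le\delta\quad(t=1,2).$$

*Then some structure $(Q^*,R^*)$ with slope $\theta$ has $\|R^*-R\|\le3\delta$ and $\|Q_t^*-F_t\|\le4\delta$.*

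*Proof.* **Step 1: matching the net flow.** We have $\|Q\|\le1+\eta+\delta$, so

$$\|Q-Q^0\|=\|Q\|-1+2\|(Q^0-Q)_+\|\le4\eta.$$

Let $\kappa_\pm(x)$ equal $\bar p$ where $\pm\theta_0'\Delta<0$, and $1/(1+\eta)$ elsewhere. By the definition of $\eta$,

$$N(\kappa_+Q^0)=\frac{\tau_+}{1+\eta}+\bar p\tau_-\ge\tau-\eta+(1-\bar p)|\tau_-|\ge\tau+4\eta.$$

Likewise $N(\kappa_-Q^0)\le\tau-4\eta$. Hence $N(\kappa_-Q)\le\tau\le N(\kappa_+Q)$, and some convex combination $\kappa$ of $\kappa_\pm$ has $N(\kappa Q)=\tau$. Put $\tilde Q=\kappa Q$. Since $\bar p\le\kappa\le1/(1+\eta)$ and $R\le\bar pQ^0$, both $(R-\tilde Q)_+$ and $E_t:=(\tilde Q_t-F_t)_+$ have mass at most $\delta$.

**Step 2: filling the marginals.** Let $D_t=(F_t-\tilde Q_t)_+$. Use a superscript $y$ for restriction to the outcome $y$, and put $d_t^y=\|D_t^y\|$. Because $N(\tilde Q)=\tau$, the number $d_t^y-\|E_t^y\|$ does not depend on $t$. Thus $(d_t^y-d_s^y)_+\le\|E_t^y\|$. Define

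$$\bar Q=\tilde Q+\sum_{y=0,1}\frac{D_1^y\otimes D_2^y}{\max\{d_1^y,d_2^y\}},\tag{4}$$

with $0/0=0$. The added measure lives on $\{y_1=y_2\}$, and its $x$-marginal is absolutely continuous with respect to $P_1\otimes P_2$. So $\bar Q\in\mathcal L_\theta$ by Assumption 1(i) and Lemma 1(a).

The $t$-th marginal of the added measure falls short of $D_t$ by mass $\sum_y(d_t^y-d_s^y)_+\le\delta$. Hence $\|\bar Q_t-F_t\|\le2\delta$, and $M=\|\bar Q\|$ is within $2\delta$ of one. Take $Q^*=\bar Q/M$ and $R^*=(R\wedge\bar Q)/M$. ∎

### A.2 Proof of Theorem 1

Necessity is immediate in both parts. Note that every cover has $P_1\otimes P_2\ll Q_X$.

**Step 1: part (i).** Given a cover with $Q_1\le F_1$, add the measure under which $z_1$ has distribution $F_1-Q_1$, $y_2=y_1$, and $x_2$ is drawn independently from $P_2$. By Lemma 1(a), the sum is a cover with first marginal $F_1$. Convexity now follows from Lemma 1(b).

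**Step 2: sufficiency in (ii).** Apply (4) to the cover. Here $E_t=0$ and $d_1^y=d_2^y$, so the result is a cover with marginals $F_1$ and $F_2$.

**Step 3: closedness.** We prove a stronger statement for later use. Let $(Q^j,R^j)$ be structures with slopes $\theta_j\to\theta$, and suppose $R^j\to R$ and $Q^j_t\to F_t$ weakly. We claim that $\theta\in\Theta_{\rm ref}$.

The mixing laws $G^j$ are tight on $\mathbb R^{2k}\times[-\infty,\infty]$, and the choice probabilities are jointly continuous in $(x,a,\theta)$. Along a subsequence, $Q^j$ therefore converges weakly to $Q=Q^f+Q^\infty$. Here $Q^f\in\mathcal L_\theta$ comes from finite $a$, and $Q^\infty$ lives on $\{y_1=y_2\}$. The limit satisfies $Q\ge R$ and $Q_t=F_t$.

The measure $R$ has switchers at $R_X$-a.e. $x$, so $R_X\ll Q^f_X$. Delete from $Q$ a $Q_X^f$-null set of $x$ that carries the singular part of $Q_X^\infty$. This removes no switchers and no mass of $R$. By Lemma 1(a), what remains is a cover with dominated marginals and net flow $\tau$. Step 2 applies. ∎

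### A.3 Proof of Theorem 2

Convexity follows from Lemma 1(b). Since $Q\ge Q^0$ forces $M\ge1$, taking $Q=Q^0$ gives $\Psi_\bullet(0)=0$.

If a cover $Q$ has the required marginals, then $Q/\underline p\ge Q^0$. This proves the second inclusion.

For the first, take $Q\in\mathcal L_\theta$ with $Q\ge Q^0$ and $Q_t\le(1+\eta)F_t$ for the relevant $t$. With refreshment, apply Lemma 2 with $\delta=0$. Without it, apply Theorem 1(i) to $\bar pQ$. The statement about $\ell'\theta$ follows because $\Psi_\bullet(\lambda h)\le\lambda\Psi_\bullet(h)$ for $\lambda\in(0,1)$.

It remains to prove boundedness. If $Q\in\mathcal L_\theta$ and $Q\ge Q^0$, then (2) gives $q_{01}\ge e^{\theta'\Delta}q^0_{10}=e^{h'\Delta}q_{01}^0$. Similarly $q_{10}\ge e^{-h'\Delta}q^0_{10}$. Thus $Q\ge e^{(h'\xi)_+}Q^0$. Taking marginals and using Jensen's inequality,

$$\Psi_{\rm ref}(h)\ge\log\mathbb E\big[e^{(h'\xi)_+}\mid Z_t\big]\ge\mathbb E[(h'\xi)_+\mid Z_t]\quad\text{a.s.}\tag{5}$$

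The same holds for $\Psi_{\rm pan}$ with $t=1$. Both kinds of switchers occur at a.e. $x$, so Assumption 1(ii) and continuity give

$$c_0:=\min_{\|v\|=1}\mathbb E\min\{1,(v'\xi)_+\}>0.\tag{6}$$

Taking expectations in (5) yields

$$c_0\|h\|\le\Psi_{\rm pan}(h)\le\Psi_{\rm ref}(h).\tag{7}$$

Hence both identified sets are bounded. ∎

### A.4 Proof of Theorem 3

**Step 1: upper bound.** Let $r=\|h\|_X<\infty$. Let $Q^\theta$ be the logit law with slope $\theta$ and the true distribution of $(X,\alpha)$. By (3),

$$e^{2r}Q^\theta\ge Q^0,\qquad e^{2r}Q_t^\theta\le e^{3r}F_t.\tag{8}$$

Hence $\Psi_{\rm ref}(h)\le3r$.

**Step 2: lower bound.** By Assumption 2 and Markov's inequality, the event $\{\|X_s\|\le K,\ e^{|\alpha|}\le2K^2\}$ has probability at least $1/(2K)$ given $X_t$. Together with (3), this gives

$$\begin{aligned}\mathbb P(Y_t=y,\,Y_s=1-y,\,\|X_s\|\le K\mid X_t)&\ge c_1\Lambda_y(X_t'\theta_0),\\ \mathbb P(Y_t=y\mid X_t)&\le K\Lambda_y(X_t'\theta_0),\end{aligned}\tag{9}$$

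where $c_1>0$ depends only on $K$ and $\|\theta_0\|$.

On the event in the first line, $h'\xi=(2y-1)h'(X_t-X_s)\ge(2y-1)h'X_t-K\|h\|$. Choosing $y$ according to the sign of $h'X_t$, we obtain from (5) that

$$\Psi_{\rm ref}(h)\ge(c_1/K)\big(|h'X_t|-K\|h\|\big)\quad\text{a.s.}$$

By (7), $|h'X_t|\le(K/c_1+K/c_0)\Psi_{\rm ref}(h)$ a.s. For $t=1$ the argument also applies to $\Psi_{\rm pan}$, which proves the last claim. The criterion for point identification follows from Theorem 2. ∎

### A.5 Proof of Theorem 4

Fix $t$. Let $\zeta_t$ be the residual from regressing $(X_s,\alpha)$ on $X_t$ and a constant, and put $V_t=1+\|\zeta_t\|$. Then $V_t$ is independent of $X_t$ and has all exponential moments.

Let $f$, $g$ and $d$ be the regression slopes of $U_t$, $U_s$ and $h'(X_t-X_s)$ on $X_t$. Given $X_t=x$,

$$|U_t-f'x|+|U_s-g'x|+|h'(X_t-X_s)-d'x|\le CV_t.\tag{10}$$

By (3), $\mathbb P(Y_t=y\mid X_t=x)$ lies between two positive multiples of $\Lambda_y(f'x)$. Also $g=\operatorname{Var}(X_t)^{-1}b_t$ and $d=\operatorname{Var}(X_t)^{-1}\Gamma_th$. So $h\in S_t$ if and only if the segment $[d-g,d]$ contains zero.

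**Step 1: necessity.** Let $m$ be a median of $V_t$. Restricting to $Y_s=0$ and $V_t\le m$ gives

$$\mathbb E\big[e^{(h'\xi)_+}\mid Y_t=1,X_t=x\big]\ge c\,\Lambda(-g'x)e^{d'x}\ge\tfrac c2\exp\min\{d'x,(d-g)'x\}.\tag{11}$$

Let $w$ be the point of $[d-g,d]$ closest to zero. If $w\ne0$, then

$$\min\{d'x,(d-g)'x\}\ge\|x\|\,\|w\|\quad\text{for positive multiples }x\text{ of }w.\tag{12}$$

The right side of (11) is then continuous and unbounded. By (5), $h\notin S_t$ implies $\Psi_{\rm ref}(h)=\infty$. For $t=1$ it also implies $\Psi_{\rm pan}(h)=\infty$.

**Step 2: controlling one marginal.** Let $h\in S_t$, so that $d=\lambda g$ with $\lambda\in[0,1]$. Let $j=\mathbf 1\{g'X_t<0\}$, and define

$$\omega_t=\begin{cases}e^{(h'\xi)_+}&\text{if }Y_1\ne Y_2,\\ e^{|h'\Delta|}&\text{if }Y_1=Y_2=j,\\ 1&\text{if }Y_1=Y_2=1-j.\end{cases}$$

Multiplying $Q^0$ by $\omega_t$ multiplies $q^0_{01}/q^0_{10}$ by $e^{h'\Delta}$. It multiplies both sides of the inequality in (2) by $e^{|h'\Delta|}$. So $\omega_tQ^0\ge Q^0$ satisfies (2) at the slope $\theta$.

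Condition on $(X,\alpha,Y_t)$ with $X_t=x$, and use (10). There are two cases.

- The event $Y_s=j$ has probability at most $e^{-|g'x|+CV_t}$. On it, $\omega_t\le e^{|h'\Delta|}\le e^{|g'x|+CV_t}$.
- If $Y_s=1-j$, then either $\omega_t=1$ or $Y_t=j$. In the latter case $h'\xi\le(2j-1)\lambda g'x+CV_t\le CV_t$.

Hence

$$\mathbb E[\omega_t\mid X,\alpha,Y_t]\le e^{CV_t}.\tag{13}$$

Since $\Lambda_y(U_t)\le e^{CV_t}\Lambda_y(f'x)$, this implies $\mathbb E[\omega_t\mathbf 1\{Y_t=y\}\mid X_t=x]\le C\Lambda_y(f'x)$. So the $t$-th marginal of $\omega_tQ^0$ is at most $CF_t$. In particular, $\Psi_{\rm pan}$ is finite on $S_1$.

**Step 3: controlling both marginals.** Let $h\in S_1\cap S_2$ and $e_t=X_s-\mathbb E[X_s\mid X_t]$. The vector $(e_2,e_1)$ equals an invertible block-diagonal matrix times $\operatorname{Var}(X)^{-1}(X-\mathbb EX)$. Thus $\|X\|\le C(1+\max_t\|e_t\|)$.

Put $\omega=\omega_1$ where $\|e_1\|\le\|e_2\|$, and $\omega=\omega_2$ elsewhere. The choice depends only on $X$, so $\omega Q^0$ still satisfies (2).

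Fix $t$. Where $\omega_s$ is chosen, we have $\|e_s\|\le\|e_t\|\le V_t$, and hence $\omega\le e^{|h'\Delta|}\le e^{CV_t}$. Therefore $\omega\le\omega_t+e^{CV_t}$ everywhere, and $\omega$ satisfies (13) for both $t$. As in Step 2, $\Psi_{\rm ref}(h)<\infty$.

**Step 4: the identified set.** The matrix $\Gamma_1+\Gamma_2=\operatorname{Var}(\Delta)$ is invertible. So every point of the polyhedron $S_1\cap S_2$ has the form $\operatorname{Var}(\Delta)^{-1}(\lambda_1b_1+\lambda_2b_2)$ with $\lambda_t\in[0,1]$. The set is therefore a polytope of dimension at most two. The convex function $\Psi_{\rm ref}$ is finite at its vertices and hence bounded on it. Theorem 2 gives the inclusions. ∎

### A.6 Proof of Theorem 5

By (2), $\int\phi_A\,dQ=0$ for every $Q\in\mathcal L_\theta$ with marginals $F_1,F_2$. Thus $\Theta_{\rm ref}\subseteq\Theta_{\rm OT}(A)$. Fix $\theta\in\Theta_{\rm ref}$ and a cover $Q\in\mathcal L_\theta$ with these marginals, and let $\pi=Q-R$.

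**Step 1: two alternatives.** Suppose zero is interior to the convex set $\mathcal M(\theta)$. Then it is interior to the convex hull of the moment vectors of finitely many couplings. These vectors are continuous in $\theta$ by dominated convergence, so $\theta$ is interior to $\Theta_{\rm OT}(A)$.

Otherwise there is $u\ne0$ such that $\pi$ minimizes the integral of $\chi=u'\phi_A$ over couplings. This implies the usual cyclical monotonicity inequality,

$$\chi(z_1,z_2)+\chi(\bar z_1,\bar z_2)\le\chi(z_1,\bar z_2)+\chi(\bar z_1,z_2)\qquad\pi\otimes\pi\text{-a.e.}\tag{14}$$

Indeed, draw two independent pairs from the normalized $\pi$, exchange their second coordinates when (14) fails, and keep one pair at random. This preserves the marginals, and it lowers the cost unless the failure set is null. It remains to rule out (14).

**Step 2: part (i).** Take $\theta=\theta_0$ and $Q=Q^0$. By Assumption 1, $\pi$ has the same null sets as $F_1\otimes F_2$. Exchanging $z_2$ and $\bar z_2$ shows that (14) is an equality a.e. By Fubini's theorem, $\chi=\chi_1(z_1)+\chi_2(z_2)$ a.e. for some functions $\chi_t$.

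Since $\chi=0$ when $y_1=y_2$, the $\chi_t$ depend only on the outcomes, and $\chi=\gamma(y_2-y_1)$ for a constant $\gamma$. Evaluating on the two kinds of switchers gives

$$u'A(X)\Lambda(-\theta_0'\Delta)=\gamma=u'A(X)\Lambda(\theta_0'\Delta)\quad\text{a.s.}$$

Because $\theta_0'\Delta\ne0$ with positive probability, $\gamma=0$. Then $u'A(X)=0$ a.s., a contradiction.

**Step 3: part (ii).** By Assumption 1, the densities of $R$ satisfy the equality in (2) for at most one slope. Let $\theta$ differ from that slope and from zero. The absolutely continuous part of $Q$ satisfies the equality and $R$ does not. So on one of the two switching paths, the absolutely continuous part of $\pi$ has positive density on a bounded set $B\subset\mathbb R^{2k}$ of positive measure.

On that path, $\chi=\varphi(\pm(x_2-x_1))$ with $\varphi(v)=u'v\,\Lambda(-\theta'v)$. Consider the quadruples $(x_1,\bar x_1,x_2,\bar x_2)$ for which all four pairs in (14) lie in $B$. Two applications of the Cauchy–Schwarz inequality show that they have positive Lebesgue measure. For almost all of them, (14) and its reverse both hold.

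By real analyticity, equality holds for all quadruples. Differentiating in $x_1$ and $x_2$ shows that $\varphi$ is affine. It tends to zero along every ray in $\{\theta'v>0\}$, so it vanishes identically. This contradicts $u\neq0$.

Finally, suppose $k\ge2$ and $\Theta_{\rm ref}=\Theta_{\rm OT}(\Delta)$. This set is compact by Theorems 1 and 2, and it has nonempty interior by part (i). It therefore contains infinitely many boundary points, contrary to what we just proved. ∎

### A.7 Proof of Theorem 6

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of sets picks out at most $S$ subsets of any $2n$ points, and let $\rho=2\sqrt{\log(4S/\gamma)/n}$. Then each of

$$P(T)-P_n(T)\le\rho\sqrt{P(T)},\qquad P_n(T)-P(T)\le\rho\sqrt{P_n(T)}$$

holds for all $T$ in the class with probability at least $1-\gamma$. Together they imply $|P_n(T)^{1/2}-P(T)^{1/2}|\le\rho$.

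For test sets, Sauer's lemma gives $S\le4(2n+1)^{(2k+1)^2}$. Intersecting with $\{W=1\}$ does not increase $S$. Take $\gamma=1/(6n)$. Then, on an event $\mathcal E_n$ of probability at least $1-1/n$, the three empirical measures are within $\rho_n$ of the truth in the distance $\mathsf d$. This proves coverage.

On $\mathcal E_n$, every $\theta\in\widehat\Theta$ is the slope of a structure whose three observable measures are within $2\rho_n$ of the truth. Orthants are test sets, so convergence in $\mathsf d$ implies weak convergence. By Step 3 of Appendix A.2 and compactness of $\Theta$, the largest distance from such a slope to $\Theta\cap\Theta_{\rm ref}$ tends to zero. ∎

For later use, such a structure $(\tilde Q,\tilde R)$ satisfies, for all test sets,

$$R(T)\le2\tilde R(T)+8\rho_n^2,\qquad\tilde Q_t(T)\le2F_t(T)+8\rho_n^2.\tag{15}$$

### A.8 Proof of Theorem 7

**Part (i).** Work on $\mathcal E_n$. Take $\theta\in\widehat\Theta$ and a corresponding structure $(\tilde Q,\tilde R)$. Put $L=K\sup_{\tilde\theta\in\Theta}\|\tilde\theta\|$ and

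$$\begin{aligned}\psi&=\Lambda(-\theta'x_t)\,\mathbf 1\{y_t=1,\ y_s=0,\ h'x_t<-r,\ \theta'x_s\ge-L\},\\ \bar\psi&=\Lambda(\theta'x_t)\,\mathbf 1\{y_t=0,\ h'x_t<-r\}.\end{aligned}$$

By $\tilde R\le\tilde Q$, the equality in (2), and $\Lambda(-v)e^v=\Lambda(v)$, we have $\int\psi\,d\tilde R\le e^L\int\bar\psi\,d\tilde Q_t$.

Since $\Lambda(v)=\int\mathbf 1\{v>a\}\,d\Lambda(a)$, both functions are mixtures of indicators of test sets. So (15) applies to them and yields

$$\int\psi\,dR\le4e^L\int\bar\psi\,dF_t+C\rho_n^2.$$

Let $J=\mathbb E[\Lambda(-\theta'X_t)\Lambda(\theta_0'X_t)\mathbf 1\{h'X_t<-r\}]$. By (9), $\int\psi\,dR\ge\underline pc_1J$. Also by (9), and the identity

$$\Lambda(\theta'x)\Lambda(-\theta_0'x)=e^{h'x}\Lambda(-\theta'x)\Lambda(\theta_0'x),$$

we have $\int\bar\psi\,dF_t\le Ke^{-r}J$. Choose $r=r_1$ so that $4Ke^{L-r_1}\le\underline pc_1/2$. Then $J\le C\rho_n^2$.

Since $\Lambda(\theta_0'x)-\Lambda(\theta'x)\le\Lambda(\theta_0'x)\Lambda(-\theta'x)$, this bounds the part of $H_{r_1}$ where $h'X_t<-r_1$. Replacing $(Y,X,\alpha)$ by $(1-Y,-X,-\alpha)$ bounds the other part.

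**Part (ii).** We prove a more general bound. Let $r_0=\frac13\log(1+\eta)$, let $\tilde\alpha$ be any function of $(X,\alpha)$, and put $\tilde U_t=X_t'\theta+\tilde\alpha$. We claim that

$$\mathbb P(\theta\in\mathcal C_n)\ge1-\beta-\frac{2n\delta_0}\eta,\qquad\delta_0:=\sum_t\mathbb E\big[|\Lambda(\tilde U_t)-\Lambda(U_t)|\mathbf 1\{|\tilde U_t-U_t|>r_0\}\big].\tag{16}$$

We may assume $2\delta_0\le\eta$, since otherwise the claim is trivial. Let $Q$ be $e^{2r_0}$ times the logit law with indices $\tilde U_t$.

By (3), the quantity $\epsilon_t=\sum_y(\Lambda_y(U_t)-e^{r_0}\Lambda_y(\tilde U_t))_+$ is at most the $t$-th integrand in $\delta_0$. The same is true with $U_t$ and $\tilde U_t$ exchanged. Given $(X,\alpha)$, both $Q^0$ and $Q$ dominate

$$\prod_t\min\{\Lambda_{y_t}(U_t),\,e^{r_0}\Lambda_{y_t}(\tilde U_t)\},$$

whose sum over $y$ is $(1-\epsilon_1)(1-\epsilon_2)\ge1-\epsilon_1-\epsilon_2$. Hence $\|(Q^0-Q)_+\|\le\delta_0$. The exchanged bound gives $\|(Q_t-e^{3r_0}F_t)_+\|\le e^{2r_0}\delta_0\le2\delta_0$.

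Apply Lemma 2 with $\delta=2\delta_0$. A panel observation has law $R$ on $\{W=1\}$ and $F_1-R_1$ on $\{W=0\}$. Under the new structure, this law changes by at most $10\delta$ in norm, and the refreshment law by at most $4\delta$. The probability of any event in the full sample therefore changes by at most $7n\delta\le2n\delta_0/\eta$. Honesty under the new structure gives (16).

Finally, take $\tilde\alpha=\alpha$. By (3) for the logistic density, $|\Lambda(\tilde U_t)-\Lambda(U_t)|\le e^{|\alpha|}|\Lambda(X_t'\theta)-\Lambda(X_t'\theta_0)|$. Thus $\delta_0\le KH_{r_0}(\theta)$. ∎

### A.9 Proof of Theorem 8

The bound (16) uses only Assumption 1. All upper bounds below are derived on $\mathcal E_n$ for large $n$.

**Part (i).** In (16), take $\tilde U_t=(1+\epsilon)U_t$ with $\epsilon=r_0/(2\log n)$. The indicator requires $|U_t|>2\log n$, and there $|\Lambda(\tilde U_t)-\Lambda(U_t)|\le e^{-|U_t|}$. So $\delta_0\le2n^{-2}$.

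**Part (ii).** For the lower bound, take $\tilde\alpha=\alpha$. Then $\delta_0\le\sum_t\mathbb P(|h'X_t|>r_0)$. This is $o(1/n)$ when $\|h\|\le c/\sqrt{\log n}$ and $c$ is small.

For the upper bound, take $\theta\in\widehat\Theta$ with a structure $(\tilde Q,\tilde R)$, and use the notation of Appendix A.5. Let $B$ be the unit cube centered at $x\in\mathbb R^k$. Note that $\theta'(X_s-X_t)=U_s-U_t-h'(X_t-X_s)$. By (10), this is at most $a:=(g-f-d)'x+C_1$ whenever $X_t\in B$ and $V_t\le m$, for a large enough constant $C_1$. Consider the test sets

$$T=\{y_t=0,\ y_s=1,\ x_t\in B,\ \theta'(x_s-x_t)\le a\},\qquad\bar T=\{y_t=1,\ x_t\in B\}.$$

By (2), $\tilde R(T)\le e^a\tilde Q_t(\bar T)$. Under the truth, $R(T)\ge cP_t(B)\Lambda(-f'x)\Lambda(g'x)$, and $F_t(\bar T)$ lies between two positive multiples of $P_t(B)\Lambda(f'x)$.

Both probabilities are at least $ce^{-C\|x\|^2}$. So they exceed $16\rho_n^2$ when $\|x\|\le c_2\sqrt{\log n}$, for a small constant $c_2$. For such $x$, (15) gives $R(T)\le12e^aF_t(\bar T)$, which simplifies to $\Lambda(-g'x)e^{d'x}\le C$.

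By the last inequality in (11) and by (12), $\|w\|\le C/\sqrt{\log n}$. This holds for both $t$, so

$$\max_t\operatorname{dist}(\Gamma_th,\ \mathbb R_+b_t)\le C/\sqrt{\log n}.$$

The left side is continuous and positively homogeneous in $h$. It vanishes only at zero because $S_1\cap S_2=\{0\}$. It is therefore at least $c\|h\|$.

**Part (iii).** By Theorem 7, every $\theta\in\widehat\Theta$ has $H_{r_1}(\theta)\le C\log n/n$.

*Distance.* For $h\ne0$, put $\varsigma=2+r_1/\|h\|$ and consider the unit ball centered at $\varsigma h/\|h\|$. On this ball, $h'x>r_1$ and

$$\Lambda(\theta'x)-\Lambda(\theta_0'x)\ge\Lambda(\theta_0'x+r_1)-\Lambda(\theta_0'x)\ge ce^{-\|\theta_0\|\varsigma}.$$

The ball has probability at least $c\varsigma^{-k-\nu}$. Thus $H_{r_1}(\theta)\ge ce^{-C\varsigma}$. This forces $\varsigma\ge c\log n$, and hence $\|h\|\le C/\log n$.

*Angle.* We may now assume that $\|\theta\|\ge\|\theta_0\|/2$ and $\vartheta:=\angle(\theta,\theta_0)\in(0,1)$. Let $e$ and $e_0$ be the unit vectors along $\theta$ and $\theta_0$. Put

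$$x^*=\frac{2r_1(e_0-e)}{\|\theta_0\|(1-\cos\vartheta)},\qquad\mathcal W=\{x:\ \theta_0'x>0>\theta'x,\ \|x\|\le1/\vartheta\}.$$

Then $\|x^*\|\le C/\vartheta$. The wedge $\mathcal W$ fills a fraction $\vartheta/(2\pi)$ of its ball, so its volume is $c\vartheta^{1-k}$. On $x^*+\mathcal W$, we have $\theta_0'x>r_1$ and $\theta'x<-r_1$, and the density is at least $c\vartheta^{k+\nu}$. Hence $H_{r_1}(\theta)\ge c\vartheta^{1+\nu}$, which gives the bound on the angle.

*Lower bound.* Let $h'\theta_0=0$ and $\epsilon=\|h\|>0$. Let $(a,b)$ be the coordinates of $X_t$ along $e_0$ and $h/\epsilon$. Their joint density is at most $C|b|^{-2-\nu}$, and

$$\int\big|\Lambda(\|\theta_0\|a+\epsilon b)-\Lambda(\|\theta_0\|a)\big|\,da=\frac{\epsilon|b|}{\|\theta_0\|}.$$

Therefore $H_{r_0}(\theta_0+h)\le C\epsilon\int_{|b|>r_0/\epsilon}|b|^{-1-\nu}\,db\le C\epsilon^{1+\nu}$. Theorem 7(ii) completes the proof. ∎
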